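# Carathéodory numbers of the truncated tracial moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the tracial Bayer–Teichmann theorem of Burgdorf, Cafuta, Klep and Povh, a truncated tracial moment sequence of degree $k$ in $n$ variables needs at most $m$ matrix atoms, where $m\ge n^k/2k$ counts the bracelets of length at most $k$. We show that for $n\ge2$ there is very little room to improve this bound. For even $k$ there is a matrix size, polynomial in $nk$, at which some sequences need $m-\exp(O(\log^4(nk)))$ atoms. If atoms of all sizes are allowed, then in every degree $k\geq 2$ some sequences still need $m-n^{k/2+O(\log(nk))}$ atoms. The second bound comes from a sum of hermitian squares, and for fixed $n$ its exponent $k/2$ is optimal for such certificates. The first bound passes this barrier by using tuples that satisfy their defining relations only approximately.

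## 1. Introduction

A point in the conic hull of a subset of $\mathbb R^m$ is a nonnegative combination of at most $m$ of its elements.

We ask how many elements are really needed when the subset consists of the trace moments of tuples of symmetric matrices.

**1.1. Motivation.** Burgdorf, Cafuta, Klep and Povh proved that a truncated tracial sequence with a representing measure on $s\times s$ matrices has a finitely atomic one on matrices of the same size [BCKP, Theorem 3.8]. They bound the number of atoms by the number of moments [BCKP, Remark 3.9]. When their relaxation for trace-optimization is exact, the atoms of an optimal dual solution are trace-minimizers.

In commuting variables, lower bounds on the number of atoms come from nonnegative polynomials with finitely many zeros; see di Dio and Schmüdgen [dDS18] and [dDK21, Theorem 2.4]. Using sums of squares, di Dio and Kummer [dDK21] obtained the lower bound
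$$\binom{n+2d}{n}-n\binom{n+d}{n}+\binom n2$$
in degree $2d$. For fixed $n$ this misses a positive fraction of the number of moments.

In the tracial setting, atomic representations have been studied for flat sequences by Burgdorf and Klep [BK12], and on quadratic varieties by Bhardwaj and Zalar [BZ20]. For $s\ge k$, counting parameters gives the number of moments divided by $1+ns(s+1)/2$ as a lower bound. We know of no earlier lower bound that, for fixed $n\ge2$, has the order of the upper bound.

One new feature of the tracial problem is that atoms can merge.

**Example 1.1.** The moments of the measure on $\mathbb R$ with masses $1/3$ at $0$ and $2/3$ at $1$ are those of the single atom $\operatorname{diag}(0,1,1)$. With irrational masses, two atoms are needed from degree four on, whatever their sizes. Indeed, $(X^2-X)^2$ forces each atom to be a projection, and projections have rational normalized trace.

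**1.2. Tracial sequences and atoms.** Let $\mathbb R\langle\underline X\rangle$ be the free $*$-algebra on symmetric letters $X_1,\dots,X_n$. Throughout, $n\ge2$, $X=X_1$ and $Y=X_2$. A word $w$ has length $|w|$, and $\nu(w)$ is the number of its letters different from $X$. We write $\Sigma^2$ for the sums of hermitian squares, and $\Theta^2$ for the sums of hermitian squares and commutators.

A *bracelet* is a class of words under rotation and reversal. Let $m=m(n,k)$ be the number of bracelets of length at most $k$, including the empty one. Thus $n^k/2k\le m\le n^{k+1}$.

We write $\operatorname{tr}$ for the trace and $\operatorname{Tr}$ for the normalized trace. An $n$-tuple $A$ of real symmetric $s\times s$ matrices is an *atom of size $s$*, with moment vector $y(A)=(\operatorname{Tr}w(A))_{|w|\le k}$. A convex combination
$$y=\sum_{i=1}^N\lambda_i\,y(A^{(i)})$$
is a *truncated tracial moment sequence* of degree $k$. Its Riesz functional is $L_y:w\mapsto y_w$.

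Let $\mathcal C_s(y)$ be the least possible $N$ with atoms of size $s$, and $\mathcal C(y)$ the least possible $N$ with atoms of arbitrary sizes. The *Carathéodory number* $\mathcal C(n,k,s)$ is the maximum of $\mathcal C_s(y)$ over all $y$ representable at size $s$. The bound of [BCKP] reads
$$\mathcal C(n,k,s)\le m.$$

**1.3. Contribution and reader's guide.** Our main result, Theorem 4.1, states that for even $k$ and a suitable $s\le(nk)^{O(1)}$,
$$\mathcal C(n,k,s)\ge m-\exp\big(O(\log^4(nk))\big).$$
So for fixed $n$, a bound valid for all sizes can save at most quasi-polynomially many of the exponentially many atoms.

Theorem 3.1 covers odd degrees as well and allows atoms of arbitrary sizes. It gives $\mathcal C(y)\ge m-n^{k/2+O(\log(nk))}$ for a suitable $y$. In particular, $\max_y\mathcal C(y)/m\to1$ as $k\to\infty$, already in two variables.

Proposition 3.2 shows that a loss of about $n^{k/2}$ is unavoidable whenever $L_y$ annihilates a nontrivial element of $\Theta^2$. The main result therefore cannot be obtained by counting zeros of sums of squares.

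Both lower bounds use the tuples constructed in Section 2. Two ingredients are familiar: storing many generators as entries of two block matrices, and detecting a word by a cycle of matrix units, as in Klep and Schweighofer [KS08].

## 2. Signed graphs and tuples of symmetric matrices

In this section we attach a tuple to each signing of a graph, and characterize these tuples by relations of logarithmic degree.

**2.1. Signed graphs.** Let $\Gamma$ be a finite connected multigraph without loops, with $q$ vertices. Introduce symmetric *generators* $P_v$ for its vertices and $S_\gamma$ for its edges. The *graph relations* say that the $P_v$ are orthogonal idempotents with sum $1$, and that
$$S_\gamma=P_vS_\gamma P_{v'}+P_{v'}S_\gamma P_v,\qquad S_\gamma^2=P_v+P_{v'}$$
whenever $\gamma$ joins $v$ and $v'$. Each choice $z=(z_\gamma)$ of signs gives a solution $G(z)$ in terms of $q\times q$ matrix units:
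$$P_v\mapsto E_{vv},\qquad S_\gamma\mapsto z_\gamma(E_{vv'}+E_{v'v}).$$

Let $\mathbb K$ be $\mathbb R$ or $\mathbb R[\tau]/(\tau^2)$. The second ring will be used to compute a Hessian. Over either ring, the range of a symmetric idempotent has an orthonormal basis.

**Lemma 2.1.** *Symmetric $q\times q$ matrices over $\mathbb K$ satisfying the graph relations are simultaneously orthogonally conjugate to some $G(z)$.*

*Proof.* The matrix $S_\gamma$ restricts to an isometry between the ranges of $P_v$ and $P_{v'}$. Since $\Gamma$ is connected, all $P_v$ have the same rank, which must be one. Choose a unit vector in each range. The isometries become scalars of square $1$, and these are $\pm1$ in both rings. ∎

**2.2. The model.** Let $\mathfrak F$ be the free $*$-algebra on the generators over $\mathbb R[\delta]$. Degrees never count the scalar parameter $\delta$. Fix real linear combinations $x_1,\dots,x_n$ of the generators, and $h\ge1$ such that $2^h$ exceeds the number of generators.

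Define an index set $\mathcal I$ as follows.

- Each binary string $\sigma$ of length less than $h$ gives a *triple* of indices $(\sigma,0),(\sigma,1),(\sigma,\uparrow)$.
- Each binary string $\sigma$ of length $h$ gives a *leaf* $(\sigma,\uparrow)$.
- There is one further index $\beta$.

Put $o=(\varnothing,\uparrow)$. Assign the generators to distinct leaves, and choose another leaf $\pi$.

Fix a real symmetric $3\times3$ matrix $M$ with eigenvalues $-1,0,1$ whose eigenvectors have no zero coordinate. Then $M^3=M$, and every coordinate vector is cyclic for $M$.

We define self-adjoint $\mathcal I\times\mathcal I$ matrices $\mathbf A_1,\dots,\mathbf A_n$ over $\mathfrak F$. Unspecified entries are zero.

- $\mathbf A_1$ has entry $3$ at $(o,o)$ and $\delta x_1$ at $(\beta,\beta)$. It exchanges $(\sigma,i)$ and $(\sigma i,\uparrow)$ for $i=0,1$. These pairs partition $\mathcal I\setminus\{o,\beta\}$.
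- $\mathbf A_2$ has the block $M$ on each triple, and each generator as the diagonal entry at its leaf. On $\{\pi,\beta\}$ it has the block $\begin{pmatrix}0&1\\1&x_2\end{pmatrix}$.
- For $l\ge3$, $\mathbf A_l$ has entry $x_l$ at $(\beta,\beta)$.

Substituting $G(z)$ and a real $\delta$ gives an atom $A(\delta,z)$ of size
$$s=|\mathcal I|\,q\le2^{h+2}q.$$

For a set $\Pi$ of edges put $z^\Pi=\prod_{\gamma\in\Pi}z_\gamma$ and
$$D(\Pi,w)=\mathbb E_z\big[z^\Pi\operatorname{tr}w(A(\delta,z))\big],\tag{1}$$
where $z$ is uniformly distributed. Expand the trace as a sum over closed walks on $\mathcal I\times\{\text{vertices}\}$. We say that a step *uses* $\gamma$ if its weight contains $z_\gamma$. Such a step stays in the block $\beta$ or in the leaf of $S_\gamma$. Only walks that use every edge of $\Pi$ contribute to (1).

**2.3. Routes and relations.** Let $\iota_b$, $b\in\mathcal I$, be the coordinate columns. There are three kinds of *moves*:

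- the letter $X$, passing between the two indices of an exchanged pair;
- a polynomial in $Y$ of degree at most two, sending one coordinate column of a triple to another;
- the letter $Y$ at the leaf of a generator, multiplying by that generator.

A *route* is a product of successively applicable moves, read from right to left and starting at $o$.

For $b\ne\beta$ choose a route $u_b$ of degree at most $3h$ with $u_b(\mathbf A)\iota_o=\iota_b$, where $u_o=1$. The same identity holds for $u_\beta:=Yu_\pi$.

For each generator $Z$, going to its leaf and back gives a route $\widehat Z$ of degree at most $6h+1$ with $\widehat Z(\mathbf A)\iota_o=\iota_oZ$. Extend $Z\mapsto\widehat Z$ to an $\mathbb R[\delta]$-algebra homomorphism. Then
$$(u_b\widehat\xi\,)(\mathbf A)\,\iota_o=\iota_b\,\xi\qquad(b\in\mathcal I,\ \xi\in\mathfrak F).\tag{2}$$

Call $r\in\mathbb R[\delta]\langle\underline X\rangle$ a *relation* if $r(A(\delta,z))\iota_o=0$ for all $\delta$ and $z$. By (2), the following are relations:
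$$X_lu_c-\sum_bu_b\widehat{(\mathbf A_l)_{bc}},\qquad (X-3)\widehat Z,\qquad\widehat\rho.\tag{3}$$
Here $Z$ runs over the generators and $\rho=0$ over the graph relations. We call these relations *basic*. They have degree at most $18h+3$ and include $X-3$.

**Lemma 2.2.** *Let $\delta\in\mathbb R$. Assume that $\delta=0$, or that $\delta x_1=\sum_v\lambda_vP_v$ with all $\lambda_v\neq3$. Let $e\in\mathbb R[t]$ satisfy $e(3)=1$. Suppose that a tuple $A$ of symmetric matrices over $\mathbb K$ satisfies $r(A)e(A_1)=0$ for all basic relations $r$.*

*Then $e(A_1)$ is a projection. There are symmetric matrices $G$ of size $\operatorname{rank}e(A_1)$ satisfying the graph relations, and a matrix $U$, such that*
$$U^tU=I,\qquad A_lU=U\mathbf A_l(G),\qquad UU^t=\sum_bu_b(A)\,e(A_1)\,u_b(A)^t.$$

*Proof.* As $(A_1-3)e(A_1)=0$, the matrix $e(A_1)$ is the projection onto $\ker(A_1-3)$. Write it as $VV^t$ with $V^tV=I$.

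The second family in (3) gives $\widehat Z(A)V=VG_Z$ for some matrices $G_Z$. By the third family they satisfy the graph relations. Let $U$ have block columns $U_b=u_b(A)V$. The first family gives $A_lU=U\mathbf A_l(G)$.

In particular $V^tU(3-\mathbf A_1(G))=0$. By assumption, $3-\mathbf A_1(G)$ is invertible off the block $o$, so $V^tU_b=0$ for $b\ne o$. Consequently
$$V^tp(A)V=p(\mathbf A)_{oo}(G)$$
for every polynomial $p$. For $p=u_b^*u_c$ the right side is $\iota_b^t\iota_c$, because $\mathbf A$ is self-adjoint over $\mathfrak F$. Thus $U^tU=I$. Finally, each $G_Z$ is a diagonal block of $U^tA_2U$, hence symmetric. ∎

From now on $h=\lceil6\log_2(nk)\rceil$, and $K$ denotes a sufficiently large absolute constant.

## 3. Sums of hermitian squares and atoms of arbitrary size

**3.1. The lower bound.** We first construct a sum of hermitian squares whose zeros, in all sizes together, have only countably many moment vectors.

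**Theorem 3.1.** *For all $n,k\ge2$ there is a truncated tracial moment sequence $y$ of degree $k$, representable at a size at most $(nk)^K$, with*
$$\mathcal C(y)\ge m-n^{k/2+K\log(nk)}.$$
*Moreover, $L_y(f)=0$ for some $f\in\Sigma^2$ of degree at most $k$ that is not a sum of commutators.*

*Proof.* Put $a=\lfloor k/2\rfloor-60h-12$. If $a<1$ the bound is trivial, and we take $y=y(0)$ and $f=X^2$. So assume $a\ge1$.

*The graph.* Take vertices $(\ell,i,\alpha)$ for $3\le\ell\le k$, $i\in\mathbb Z/\ell$ and $1\le\alpha\le a$. Join every $(\ell,i,\alpha)$ to every $(\ell,i+1,\alpha')$ by one edge of each color $2,\dots,n$. Add a vertex $v_0$, joined to each other vertex by an uncolored edge. There are fewer than $2^h$ generators.

For $l\ge2$ let $x_l$ be the sum of the $S_\gamma$ of color $l$. Let $x_1=\sum\lambda_vP_v$, with $\lambda_{(\ell,i,\alpha)}=3+\alpha$ and $\lambda_{v_0}=4$. Set $\delta=1$ and $A(z)=A(1,z)$.

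Let $e$ have degree $a+2$, roots $\pm1,4,\dots,3+a$, and $e(3)=1$. Then $e(A_1(z))$ is the projection onto the block $o$.

*The polynomial.* For each colored edge $\gamma$, with ends $v,v'$, put
$$\zeta_\gamma=P_{v_0}S_{v_0v}S_\gamma S_{v'v_0}P_{v_0}.$$
Let $f$ be the sum of the hermitian squares of

- $r\,e(X)$, for the basic relations $r$;
- $\widehat\rho\,e(X)$, for $\rho=\zeta_\gamma-\zeta_\gamma^*$ and $\rho=[\zeta_\gamma,\zeta_{\gamma'}]$;
- $1-\sum_bu_be(X)u_b^*$.

These polynomials have degree at most $a+60h+12$, so $\deg f\le k$. They all vanish at every $A(z)$.

Conversely, suppose $\operatorname{tr}f(A)=0$. By Lemma 2.2, $A$ is orthogonally conjugate to some $\mathbf A(G)$. Use the uncolored edges to identify the range of each $P_v$ with that of $P_{v_0}$. A colored edge $\gamma$ then acts through the orthogonal matrix $\zeta_\gamma(G)$. These matrices are symmetric and commute, so they can be simultaneously diagonalized, with entries $\pm1$. Hence $A$ is conjugate to a direct sum of tuples $A(z)$.

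In particular, $f$ is positive at scalar tuples, so it is not a sum of commutators. Also, the moment vector of every zero of $f$ is a rational convex combination of the $y(A(z))$.

Let $R$ be the dimension of the span of the $y(A(z))$. Their convex hull is not covered by countably many linear subspaces of dimension less than $R$. So it contains a point $y$ outside the span of any $R-1$ moment vectors of zeros of $f$. Since $L_y(f)=0$, every atom of every representation of $y$ is such a zero. Thus $\mathcal C(y)\ge R$.

*The dimension.* Consider the bracelets of length at most $k$ with $\nu\ge3$ and no cyclic subword $X^a$. We claim that their traces on the $A(z)$ are linearly independent.

Suppose that $\sum c_w\operatorname{tr}w(A(z))=0$ for all $z$, and let $\ell$ be the largest $\nu(w)$ with $c_w\ne0$. Choose $\alpha_1,\dots,\alpha_\ell$ and colors $l_1,\dots,l_\ell$. Let $\Pi$ be the cycle through the vertices $(\ell,i,\alpha_i)$ with these edge colors.

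The letter $X$ uses no edge. Hence only words with $\nu(w)=\ell$ contribute to $\sum c_wD(\Pi,w)$, and each of their other letters uses a different edge of $\Pi$. The letter $X$ cannot lead from a leaf to another leaf or to $\beta$. So a contributing walk stays in the block $\beta$ and goes once around $\Pi$. This gives
$$0=\sum_{0\le t_1,\dots,t_\ell<a}\tilde c(t_1,\dots,t_\ell)\prod_i(3+\alpha_i)^{t_i},$$
where $\tilde c$ is a positive multiple of the coefficient of the bracelet of $X^{t_1}X_{l_1}\cdots X^{t_\ell}X_{l_\ell}$. Each $\alpha_i$ takes $a$ values, so all $\tilde c$ vanish. As the colors were arbitrary, this is a contradiction.

Counting the excluded bracelets, we obtain
$$R\ge m-(k+1)(nk)^2-2n^{k-a},$$
which proves the theorem. ∎

For even $k$, the relaxation of [BCKP, Section 3.1] is exact for this $f$, with value $0$, and $L_y$ is an optimal dual solution.

**3.2. The limit of such certificates.** The next proposition shows that, for fixed $n$, the loss in Theorem 3.1 is optimal for sequences of this kind, up to a factor polynomial in $k$.

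**Proposition 3.2.** *Let $k\ge3$ and $d=\lceil k/2\rceil$. Let $y$ be representable at size $s$. Suppose that $L_y(f)=0$ for some $f\in\Theta^2$ of degree at most $k$ that is not a sum of commutators. Then*
$$\mathcal C_s(y)\le m-\frac{n^d}{2k}+n^{d/2+1}.$$

*Proof.* Modulo commutators, $f$ is a sum of hermitian squares of polynomials of degree at most $k/2$ [BCKP, Proposition 2.8]. So some $g\ne0$ of degree at most $k-d$ vanishes at all atoms of a representation of $y$. Multiplying by a power of $X$, we may assume $\deg g=k-d$. The moment vectors of these atoms annihilate $gw$ for all words $w$ of length $d$.

Identify the forms of degree $k$ with $(\mathbb R^n)^{\otimes k}$. Let $\bar g$ be the leading form of $g$, normalized to length one. Let $Q$ be the orthogonal projection onto $\bar g\otimes(\mathbb R^n)^{\otimes d}$, and let $P$ be the average of the $2k$ dihedral permutations of the factors. The number of independent conditions just found is at least
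$$\operatorname{rank}(PQ)\ge\operatorname{tr}(QPQ)=\operatorname{tr}(PQ).$$

The identity permutation contributes $n^d/2k$ to this trace. Any other dihedral permutation $\sigma$ has at most two fixed points, so at most $d/2+1$ of its cycles lie within the last $d$ positions. Its partial trace over those positions is a permutation operator, multiplied by one factor $n$ for each such cycle. Hence $|\operatorname{tr}(\sigma Q)|\le n^{d/2+1}$.

Now apply Carathéodory's theorem for cones in the subspace cut out by these conditions. ∎

## 4. Atoms of a fixed size

**Theorem 4.1.** *For every $n\ge2$ and every even $k\ge2$ there is a size $s\le(nk)^K$ such that*
$$m-\exp\big(K\log^4(nk)\big)\le\mathcal C(n,k,s)\le m.$$

The idea is to let $e(X)$ be small on the block $\beta$, instead of zero. We show that the moment vectors of the $A(\delta,z)$ then span a polytope of thickness at least a constant times $\varepsilon/\delta$ in nearly all coordinates, for a suitable power $\varepsilon$ of $\delta$. On the other hand, every representation at size $s$ of a point of this polytope can be rounded to these atoms with error $O(\varepsilon)$.

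Put
$$j=100h^2,\qquad J=(4j+2)(6h+1)+6.$$
If $k\le J$, then $m\le n^{J+1}$ and the theorem is trivial. So assume $k>J$. Since $J$ is even, we may define
$$2a=k-J+2,\qquad\varepsilon=\delta^{2a-1}=\delta^{k-J+1},\qquad e(t)=\frac{t^a(t^2-1)}{8\cdot3^a}.$$
Below, $\delta$ tends to $0$ from above. The constants $C$, and those implicit in estimates involving $\delta$, may depend on $n$ and $k$ but not on $\delta$. For tuples we use the norm $\|A\|=(\sum_l\operatorname{tr}A_l^k)^{1/k}$.

**4.1. The graph and its moments.** Consider a cycle of length at most $k$. Call the place between two consecutive vertices a *slot*. Two or three slots are *thin* and carry one edge each, with a color in $\{1,\dots,n\}$. Every other slot carries $n$ parallel edges, one of each color. We require that

- the thin slots do not all have the same color;
- two thin slots have colors different from $1$, and each of the two arcs between them has more than $2j$ slots.

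Take one copy of each such cycle, and join the copies in a chain by uncolored bridges. This is $\Gamma$. There are at most $k(nk)^3$ cycles and hence fewer than $2^h$ generators. For $1\le l\le n$ let $x_l$ be the sum of the $S_\gamma$ of color $l$.

The two requirements have the following consequences.

**(G1)** Each color class is a disjoint union of paths. Thus the signs in $x_l(G(z))$ can be removed by a diagonal conjugation, and the spectrum of $A_l(\delta,z)$ does not depend on $z$.

**(G2)** If two vertices of a path of color $1$ have distance at most $2j$ in $\Gamma$, then they have distance at most $2j$ along that path.

Let $\mathcal W$ contain one word from each bracelet of length at most $k$ that has $\nu\ge J$ and is not a power of a single letter. Then
$$|\mathcal W|\ge m-(k+1)(nk)^J-nk\ge m-\exp\big(K\log^4(nk)\big).\tag{4}$$
Since $J>4j+3$, each $w\in\mathcal W$ has two letters other than $X$ at cyclic distance at least $2j+2$. Hence $\Gamma$ contains a simple cycle $\Pi_w$ whose colors spell $w$.

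**Lemma 4.2.** *The matrix $D=(D(\Pi_w,w'))_{w,w'\in\mathcal W}$ is invertible, and $\|D^{-1}\|=O(\delta^{J-k})$.*

*Proof.* The entry at $(w,w')$ vanishes if $|w'|<|w|$.

If $|w'|=|w|$, then each step of a contributing walk uses a different edge of $\Pi_w$. The walk therefore stays in one block. This block is $\beta$, since a leaf carries at most one edge. So the walk goes once around $\Pi_w$, which forces $w'=w$. The diagonal entry is a positive constant times $\delta^{|w|-\nu(w)}$.

In general, at least $|w|-\nu(w')$ edges of $\Pi_w$ must be used by the letter $X$, and each such step has weight $\pm\delta$. So the entry is $O(\delta^{|w|-\nu(w')})$. Ordering $\mathcal W$ by length, we obtain
$$D=\operatorname{diag}(\delta^{|w|})\;T\;\operatorname{diag}(\delta^{-\nu(w)}),$$
where $T$ is bounded and triangular, with constant positive diagonal. Thus $T^{-1}$ is bounded. Finally, $\nu(w)\ge J$ and $|w|\le k$ on $\mathcal W$. ∎

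**4.2. Approximate zeros.** The relations of degree at most $j$ form a finitely generated $\mathbb R[\delta]$-module. Choose a finite generating set $\mathcal R$ containing $X-3$, and put
$$Q=\sum_{r\in\mathcal R}r^*r,\qquad g_\delta=e(X)\,Q\,e(X).$$
All tuples in the rest of this section have size $s=|\mathcal I|q$. Let $N(A)$ be the number of eigenvalues of $A_1$ in $[2,\infty)$.

**Lemma 4.3.** *Consider a sequence of pairs $(\delta,A)$ with*
$$\delta\to0,\qquad\delta\|A\|\to0,\qquad\operatorname{tr}g_\delta(A)\to0,\qquad N(A)\ge q.$$
*Then a subsequence of the tuples converges to an orthogonal conjugate of some $A(0,z)$.*

*Proof.* The main point is boundedness. Since $(A_1-3)e(A_1)\to0$, the matrix $A_1$ is bounded, and its eigenvalues in $[2,\infty)$ tend to $3$. Choose an isometry $V:\mathbb R^q\to\mathbb R^s$ with $A_1V=V\Lambda$, where $\Lambda$ is diagonal and tends to $3I$. As $e(\Lambda)\to I$, we have
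$$r(A)V\to0\quad\text{for every relation $r$ of degree at most }j.\tag{5}$$

We claim that $\rho(A)V$ is bounded for every route $\rho$ of degree at most $j-3$. Use induction on the number of moves. A move $X$ preserves boundedness. If a move $\chi(Y)$ is applicable after $\rho$, then $\rho$ ends in a triple or at the leaf of a generator, so $(Y^3-Y)\rho$ is a relation. The spectral theorem gives
$$\|\chi(A_2)v\|\le C\big(\|v\|+\|(A_2^3-A_2)v\|\big)$$
for all vectors $v$. Together with (5), this proves the claim.

Let $\psi(t)=t(t^2-1)/24$. For $b,c\in\mathcal I$ and $w\in\{1,X_1,\dots,X_n\}$, put $p=\psi(X)u_b^*wu_c$. The matrix $\psi(\mathbf A_1)$ has entry $1$ at $(o,o)$, a multiple of $\delta$ at $(\beta,\beta)$, and no other nonzero entries. Therefore
$$p(\mathbf A)\iota_o=\iota_o\,w(\mathbf A)_{bc}+\delta\,\iota_\beta\,\xi$$
for some $\xi\in\mathfrak F$ of degree at most $6h+6$. By (2),
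$$p-\widehat{w(\mathbf A)_{bc}}-\delta\,Yu_\pi\widehat\xi$$
is a relation. All its terms have degree at most $3h+1+(6h+6)(6h+1)\le j-3$.

Both $\widehat{w(\mathbf A)_{bc}}$ and $u_\pi\widehat\xi$ are $\mathbb R[\delta]$-combinations of routes. Since $\delta\|A\|\to0$, it follows from (5) and the claim that $V^tp(A)V$ is bounded. For $w=1$ it tends to $I$ if $b=c$, and to $0$ otherwise.

With $U_b=u_b(A)V$ we have
$$V^tp(A)V=\psi(\Lambda)\,U_b^t\,w(A)\,U_c,\qquad\psi(\Lambda)\to I.$$
Thus the *square* matrix $U=(U_b)_b$ satisfies $U^tU\to I$, and all $U^tA_lU$ are bounded. Hence $A$ is bounded.

Any limit point satisfies the hypotheses of Lemma 2.2 with $\delta=0$, and $e(A_1)$ has rank at least $q$ there. Since that lemma produces an isometry into $\mathbb R^s$, the rank equals $q$ and the isometry is onto. Lemma 2.1 finishes the proof. ∎

**Lemma 4.4.** *The Hessian of $\operatorname{tr}g_0$ at $A(0,z)$ is positive definite on the normal space $\mathcal N_z$ to the orbit of $A(0,z)$ under orthogonal conjugation.*

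*Proof.* The function is the sum of the squared Frobenius norms of the matrices $r(A)e(A_1)$, $r\in\mathcal R$, and these vanish at $A(0,z)$. So the Hessian is positive semidefinite. If it vanishes on $H$, then these matrices vanish at $A(0,z)+\tau H$ over $\mathbb R[\tau]/(\tau^2)$. By Lemmas 2.2 and 2.1, this tuple is orthogonally conjugate over that ring to a tuple with real entries. Hence $H$ is tangent to the orbit. ∎

For $\delta>0$ the tuples $A(\delta,z)$ need not be zeros of $g_\delta$. The values of $\operatorname{tr}g_\delta$ there are $O(\delta^{2a})$, whereas we need $O(\varepsilon^2)$. The next lemma supplies a correction.

**Lemma 4.5.** *There is $p_\delta\in\mathbb R[\delta]\langle\underline X\rangle$ of degree at most $k$ such that, at every $A(\delta,z)$,*
$$\operatorname{tr}(g_\delta-\delta^{2a}p_\delta)=O(\delta^{4a}),\qquad\nabla\operatorname{tr}g_\delta=O(\varepsilon).$$

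*Proof.* At $A=A(\delta,z)$, the matrix $e(A_1)$ is the identity on the block $o$, equals $e(\delta x_1)$ on the block $\beta$, and is zero elsewhere. Write $e(\delta t)^2=\delta^{2a}\omega(\delta,t)$ with $\omega$ a polynomial. Since $Q(A)\iota_o=0$,
$$\operatorname{tr}g_\delta(A)=\delta^{2a}\operatorname{tr}\big(\omega(\delta,x_1)\,Q(\mathbf A)_{\beta\beta}\big),$$
where the right side is evaluated at $G(z)$.

The $(v,v')$ entry of $\omega(\delta,x_1)$ vanishes unless $v$ and $v'$ lie on the same path of color $1$ (a single vertex counts as a path). In that case let $d(v,v')$ be their distance along it. The entry is a polynomial $\omega_{vv'}(\delta)$, independent of $z$, times the product of the signs between $v$ and $v'$. That product is the $(v,v')$ entry of $x_1^{d(v,v')}$.

The element $Q(\mathbf A)_{\beta\beta}$ has degree at most $2j$, so its entries vanish between vertices at distance greater than $2j$ in $\Gamma$. By (G2), $\operatorname{tr}g_\delta(A)=\delta^{2a}\operatorname{tr}\xi(G(z))$, where
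$$\xi=\Big(\sum_{d(v,v')\le2j}\omega_{vv'}(\delta)\,P_v\,x_1^{d(v,v')}P_{v'}\Big)Q(\mathbf A)_{\beta\beta}.$$
Put $p_\delta=e(X)\widehat\xi\,e(X)$. Its degree is at most $2a+4+(4j+2)(6h+1)=k$. By (2), $\operatorname{tr}p_\delta(A)=\operatorname{tr}\xi(G(z))+O(\delta^{2a})$. This proves the first estimate.

For the second, differentiate $\operatorname{tr}(Q(A)e(A_1)^2)$. The terms from differentiating $Q$ contain a factor $r(A)e(A_1)^2$ or its transpose, and this factor is $O(\delta^{2a})$.

In an orthonormal eigenbasis of $A_1$, the derivative of $e(A_1)^2$ acts entrywise by the divided differences of $e^2$. The rows and columns of $Q(A)$ belonging to the eigenvalue $3$ vanish. All other eigenvalues are $\pm1$ or $O(\delta)$. Since $e^2$ has double zeros at $\pm1$ and a zero of order $2a$ at $0$, its divided differences at such eigenvalues are $O(\delta^{2a-1})$. ∎

**4.3. Rounding of atoms.** We now combine these lemmas into a global estimate.

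**Proposition 4.6.** *For all small $\delta$ there is a polynomial $f_\delta$ of degree at most $k$ such that $F=\operatorname{tr}f_\delta$ has the following properties.*

1. *$F(A(\delta,z))=O(\varepsilon^2)$ for all $z$.*
2. *For every atom $A$ of size $s$ there is a $z$ with*
$$\varepsilon\,\|y(A)-y(A(\delta,z))\|\le C\big(F(A)+C\varepsilon^2\big).$$

*Proof.* Put $\varphi(t)=-e(t)^2\big(1-2e'(3)(t-3)\big)$. Then $\varphi(3)=-1$ and $\varphi'(3)=0$. Considering $t<2$ and $t\ge2$ separately, we find a constant $C_0$ with
$$|\varphi(t)+\mathbf 1_{[2,\infty)}(t)|\le C_0(t-3)^2e(t)^2\qquad(t\in\mathbb R).\tag{6}$$
For a small $\eta>0$, fixed below, define
$$f_\delta=g_\delta-\delta^{2a}p_\delta+\eta\varphi(X)+\varepsilon\sum_lX_l^k+\kappa_\delta .$$
By (G1) we can choose the constant $\kappa_\delta$ so that the last three terms have total trace zero at every $A(\delta,z)$. Note that $s\kappa_\delta\to\eta q$.

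On the spectrum of $A_1(\delta,z)$ we have $\varphi'=O(\varepsilon)$. So Lemma 4.5 gives
$$F(A(\delta,z))=O(\varepsilon^2),\qquad\nabla F(A(\delta,z))=O(\varepsilon).\tag{7}$$
This proves the first property.

*Near the orbits.* As $(\eta,\delta)\to0$, the function $F$ converges to $\operatorname{tr}g_0$, with its derivatives, uniformly on compact sets. By Lemma 4.4, (7) and Taylor's formula, there are $c,\rho>0$ such that for all small $\eta$ and $\delta$,
$$F(A(\delta,z)+H)\ge c\|H\|^2-C\varepsilon\|H\|-C\varepsilon^2\ge\varepsilon\|H\|-C'\varepsilon^2\tag{8}$$
whenever $H\in\mathcal N_z$ and $\|H\|\le\rho$.

The map $(O,H)\mapsto O^t(A(0,z)+H)O$, with $O$ orthogonal and $H\in\mathcal N_z$, is a submersion at $(I,0)$. Apply the implicit function theorem with $\delta$ as a parameter. It gives a fixed conjugation-invariant open neighborhood $\mathcal O$ of the orbits of the $A(0,z)$ such that, for small $\delta$, every $A\in\mathcal O$ is conjugate to a tuple as in (8). For that tuple, $y(A)-y(A(\delta,z))=O(\|H\|)$. So the second property holds on $\mathcal O$.

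*Away from the orbits.* By Lemma 4.3 there is $\theta>0$ such that
$$\delta\le\theta,\quad\delta\|A\|\le\theta,\quad N(A)\ge q,\quad A\notin\mathcal O\quad\Longrightarrow\quad\operatorname{tr}g_\delta(A)\ge\theta .$$
Neither $\mathcal O$ nor $\theta$ depends on $\eta$. Now fix $\eta$ small enough for (8), with $\eta\le1/(2C_0)$ and $\eta\le\theta/(4s)$.

We have $|\operatorname{tr}p_\delta(A)|\le C(1+\|A\|^k)$ and $\delta^{2a}=\delta\varepsilon$. Together with (6) and $X-3\in\mathcal R$, this gives, uniformly in $A$,
$$F(A)\ge\tfrac12\operatorname{tr}g_\delta(A)+\eta\,(q-N(A))+\tfrac\varepsilon2\|A\|^k-o(1).$$
Let $A\notin\mathcal O$. If $\delta\|A\|\le\theta$, the first two terms add up to at least $\eta$, whether $N(A)<q$ or $N(A)\ge q$. If $\delta\|A\|>\theta$, they add up to at least $-\eta s$, while
$$\varepsilon\|A\|^k\ge\theta^k\delta^{1-J}\to\infty .$$
In both cases $F(A)\ge\frac\varepsilon4(1+\|A\|^k)$ for small $\delta$. Since $\|y(A)-y(A(\delta,z))\|\le C(1+\|A\|^k)$, the second property holds with any $z$. ∎

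*Proof of Theorem 4.1.* The upper bound is Carathéodory's theorem, and $s\le2^{h+2}q\le(nk)^K$. For $t\in\mathbb R^{\mathcal W}$ with $\|t\|_1\le1$ put
$$y_t=\mathbb E_z\Big[\Big(1+\sum_{w\in\mathcal W}t_wz^{\Pi_w}\Big)\,y(A(\delta,z))\Big].$$
This is a convex combination of the $y(A(\delta,z))$.

Project all moment vectors to their coordinates in $\mathcal W$. The projection of $y_t$ is a fixed vector plus $tD/s$. By Lemma 4.2, these projections fill a ball $B\subset\mathbb R^{\mathcal W}$ of radius
$$\delta^{k-J}/C=\varepsilon/(C\delta).$$

Suppose that $y_t=\sum_{i=1}^N\lambda_iy(A^{(i)})$ with atoms of size $s$ and $N\le|\mathcal W|$. By the first part of Proposition 4.6,
$$\sum_i\lambda_iF(A^{(i)})=s\,L_{y_t}(f_\delta)=O(\varepsilon^2).$$
Averaging the second part, we find sign vectors $z^{(i)}$ with
$$\Big\|y_t-\sum_i\lambda_i\,y(A(\delta,z^{(i)}))\Big\|=O(\varepsilon).$$
So the projection of $y_t$ is within $O(\varepsilon)$ of the affine span of at most $|\mathcal W|$ of the projected points $y(A(\delta,z))$. Such a span is a proper affine subspace of $\mathbb R^{\mathcal W}$.

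The number of these subspaces is bounded independently of $\delta$. The $O(\varepsilon)$-neighborhood of each covers a fraction $O(\delta)$ of the volume of $B$. For small $\delta$ they cannot cover $B$. Hence $\mathcal C_s(y_t)>|\mathcal W|$ for some $t$, and (4) completes the proof. ∎

**Remark 4.7.** The proof uses the fixed size in Lemma 4.3, where $U$ must be square. It uses the parity of $k$ to control distant atoms by $\sum_l\operatorname{tr}A_l^k$. We do not know whether a quasi-polynomial loss is also possible in odd degree, or for $\mathcal C(y)$. In those cases our bound is that of Theorem 3.1.
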